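\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\bA}{{\mathbf{A}}}
\newcommand{\bB}{{\mathbf{B}}}
\newcommand{\bD}{{\mathbf{D}}}
\newcommand{\bE}{{\mathbf{E}}}
\newcommand{\bF}{{\mathbf{F}}}
\newcommand{\bG}{{\mathbf{G}}}
\newcommand{\bK}{{\mathbf{K}}}
\newcommand{\bP}{{\mathbf{P}}}
\newcommand{\bQ}{{\mathbf{Q}}}
\newcommand{\bS}{{\mathbf{S}}}
\newcommand{\bU}{{\mathbf{U}}}
\newcommand{\bV}{{\mathbf{V}}}
\newcommand{\bW}{{\mathbf{W}}}
\newcommand{\bX}{{\mathbf{X}}}
\newcommand{\bZ}{{\mathbf{Z}}}
\newcommand{\bu}{{\mathbf{u}}}
\newcommand{\bv}{{\mathbf{v}}}
\newcommand{\bGam}{{\mathbf{\Gamma}}}
\newcommand{\bSig}{{\mathbf{\Sigma}}}
\newcommand{\Zs}{{\mathbf{Z}^*}}
\newcommand{\Ws}{{\mathbf{W}^*}}
\newcommand{\Id}{{\mathbf{Id}}}
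\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Short Convergence Proof of Fast Alternating Minimization for Structured Dictionary Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A unitary sparsifying transform can be learned from data by alternating hard thresholding with a singular value decomposition. Ravishankar, Ma, and Needell gave a spectral condition under which this method converges locally and linearly to the model that generated the data. Their analysis rests on Taylor expansions of the matrix inverse and square root. We give a short proof that uses one trace identity and one pair of singular vectors instead. It has no remainder terms, and it yields the stated rate exactly, with an explicit convergence radius. We also show that the original statement needs a correction when some coefficient vectors have fewer nonzeros than the algorithm retains. The same proof covers the corrected statement.
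\end{abstract}

\section{Introduction}\label{sec1}

Many methods for denoising, compression, and image reconstruction rely on a basis in which the signals of interest are sparse. Dictionary and transform learning construct such a basis from examples \cite{ksvd,rb15}. The resulting optimization problems are non-convex, and two kinds of guarantee have been sought for them: convergence to a critical point \cite{rb15,bjs}, and recovery of a model assumed to have generated the data \cite{aajn,sqw}.

This paper concerns a guarantee of the second kind. Given training signals as the columns of $\bP\in\mathbb{R}^{n\times N}$ and a sparsity level $s$, the unitary transform learning problem is
\begin{equation}
\begin{gathered}
\min_{\bW,\bZ}\ \|\bW\bP-\bZ\|_F^2\\
\text{s.t.}\quad \bW^T\bW=\Id,\quad \|\bZ_{(\cdot,j)}\|_0\le s\ \ \forall j,
\end{gathered}\label{eq:problem}
\end{equation}
where $\bW\in\mathbb{R}^{n\times n}$ and $\bZ\in\mathbb{R}^{n\times N}$. Let $H_s$ keep $s$ entries of largest magnitude in a vector and set the rest to zero, with ties broken arbitrarily. Starting from $\bW^0$, alternating minimization performs, for $t=1,2,\dots$, a sparse coding step and an operator update:
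\begin{equation}
\begin{aligned}
\bZ^t_{(\cdot,j)}&=H_s\big(\bW^{t-1}\bP_{(\cdot,j)}\big)\quad\forall j,\\
\bW^t&=\bV\bU^T,\quad\text{where } \bP{\bZ^t}^T=\bU\bSig\bV^T
\end{aligned}\label{eq:alg}
\end{equation}
is a full singular value decomposition.

The main theorem of Ravishankar, Ma, and Needell \cite[Theorem~II.2]{rmn18} asserts local linear convergence of \eqref{eq:alg} to the generative model. That paper gives the argument for coefficient matrices with orthonormal rows. It writes the operator update as an inverse times a square root, expands both in Taylor series, and keeps the first-order terms. The journal version \cite{rmn20} extends the expansions to the general case, with a different spectral constant. Its rate is stated up to higher-order terms, which are estimated in an appendix to obtain a convergence radius. Liang et al.\ \cite{lzfz} study a variant with a fixed threshold and random coefficients, and also use a first-order bound with a quadratic remainder. We know of no proof of the theorem other than those in \cite{rmn18,rmn20}.

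Our proof needs no expansion. The operator update is the polar factor of a matrix, and we compare that matrix with a positive definite one having the same diagonal. A trace identity then bounds the new error by the off-diagonal difference. A computation with one pair of singular vectors bounds this difference by the constant of \cite{rmn18}, with enough room to give the exact rate. The version in \cite{rmn20} follows as a corollary.

Several ingredients are known, and we prove each where it is used. The support recovery argument and the idea of discarding the diagonal row by row come from \cite{rmn18}. Inequality \eqref{eq:polar} below is a special case of Li's perturbation bound for the polar factor \cite{li95}. Trace computations like the one that proves it underlie the Procrustes error bounds in \cite{yang,huye}.

One correction is necessary. The statement in \cite{rmn18} allows coefficient columns with fewer than $s$ nonzeros, and in that generality it is false (Section~\ref{sec3}). We prove it unchanged when every column has exactly $s$ nonzeros, which is the hypothesis adopted in \cite{rmn20}. Sparser columns are still permitted here, provided that they are counted in the spectral condition as described next.

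\section{Convergence Analysis}\label{sec2}

\subsection{Notation}

We follow the notation of \cite{rmn18}. All matrices are real. Row $k$ and column $j$ of $\bX$ are $\bX_{(k,\cdot)}$ and $\bX_{(\cdot,j)}$, its diagonal part is $\diag(\bX)$, and its spectral and Frobenius norms are $\|\bX\|_2$ and $\|\bX\|_F$. The symbol $\preceq$ denotes the positive semidefinite order. For a nonzero vector $\bv$, $\beta(\bv)$ is the least magnitude of its nonzero entries.

The \emph{mask} of an index set is the diagonal matrix with ones on that set and zeros elsewhere. The $n\times n$ mask of $\{i:i\ne k\}$ is $\bD_k$. For the coefficient matrix $\Zs$ introduced below, we use two $N\times N$ masks:
\begin{align*}
\tilde{\bD}_k&\ \text{ for }\ \{j:\bZ^*_{(k,j)}\ne0\},\\
\hat{\bD}_k&\ \text{ for }\ \{j:\bZ^*_{(k,j)}\ne0\ \text{ or }\ \|\bZ^*_{(\cdot,j)}\|_0<s\}.
\end{align*}

\subsection{Assumptions}

\begin{enumerate}[label=$(A_{\arabic*})$]
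\item \textbf{Generative model:} $\Ws\bP=\Zs$ with $\Ws$ unitary, and $\|\bP\|_2=1$.
\item \textbf{Sparsity:} No column of $\Zs$ has more than $s$ nonzeros.
\item \textbf{Spectral property:} The condition number $\kappa=\sigma_1(\Zs)/\sigma_n(\Zs)$ is finite, and
\[
q:=\kappa^4\max_{1\le k\le n}\|\bD_k\Zs\Zs^T\Zs\hat{\bD}_k\|_2<1 .
\]
\item \textbf{Initialization:} $\|\bW^0-\Ws\|_F\le\epsilon<\epsilon_0$, where
\[
\epsilon_0:=\frac12\min_{j:\,\bZ^*_{(\cdot,j)}\ne0}\
\frac{\beta(\bZ^*_{(\cdot,j)})}{\|\bZ^*_{(\cdot,j)}\|_2}.
\]
\end{enumerate}

In \cite{rmn18}, $(A_3)$ has $\tilde{\bD}_k$ in place of $\hat{\bD}_k$. The two masks coincide when all columns have exactly $s$ nonzeros. That paper also takes $\epsilon$ to be sufficiently small, and each result below says how small. The matrix $\bW^0$ need not be unitary.

Throughout, we write
\[
\bG=\Zs\Zs^T,\qquad \lambda=\kappa^{-2},\qquad \delta_t=\|\bW^t-\Ws\|_F .
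\]
By $(A_1)$, $\|\Zs\|_2=1$ and $\lambda\Id\preceq\bG\preceq\Id$.

\subsection{Main Results and Proofs}

Theorem~\ref{thm1} treats orthonormal coefficient rows, and Theorem~\ref{thm2} is the general result. They are numbered as in \cite{rmn18}, and each follows directly from Lemma~\ref{lem}.

\begin{theorem}\label{thm1}
Suppose that $(A_1)$--$(A_4)$ hold and $\Zs\Zs^T=\Id$, so that $q=\max_k\|\bD_k\Zs\hat{\bD}_k\|_2$. If $\epsilon\le1-q$, then for all $t\ge1$ the iterates \eqref{eq:alg} satisfy (with $q^0=1$)
\begin{equation}
\|\bZ^t-\Zs\|_F\le q^{t-1}\epsilon,\qquad
\|\bW^t-\Ws\|_F\le q^t\epsilon .\label{eq:main}
\end{equation}
\end{theorem}

We first bound the effect of one iteration, for general $\bG$.

\begin{lemma}\label{lem}
Assume $(A_1)$, $(A_2)$, and $\delta:=\delta_{t-1}<\min\{\epsilon_0,\lambda\}$. Let $\bGam_k$ be the mask of the support of $\bZ^t_{(k,\cdot)}$, and put $\bA_k=\Zs\bGam_k\Zs^T$. Then $\tilde{\bD}_k\preceq\bGam_k\preceq\hat{\bD}_k$ for all $k$, and
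\begin{equation}
\|\bZ^t-\Zs\|_F\le\delta,\qquad
\delta_t\le\frac{\max_k\|\bA_k\bD_k\|_2}{\lambda-\delta}\,\delta .\label{eq:step}
\end{equation}
\end{lemma}

\begin{proof}
\emph{Sparse coding.} Let $\bE=\bW^{t-1}\Ws^T-\Id$, so that $\|\bE\|_F=\delta$ and $\bW^{t-1}\bP=\Zs+\bE\Zs$. Zero columns of $\Zs$ remain zero. For a nonzero column $\mathbf{z}$, each entry of $\bE\mathbf{z}$ has magnitude at most $\delta\|\mathbf{z}\|_2<\beta(\mathbf{z})/2$. The entries of $\mathbf{z}+\bE\mathbf{z}$ thus have magnitude above $\beta(\mathbf{z})/2$ on the support of $\mathbf{z}$, and below $\beta(\mathbf{z})/2$ elsewhere. So $H_s$ keeps this support, and keeps nothing else if $\|\mathbf{z}\|_0=s$. Hence $\tilde{\bD}_k\preceq\bGam_k\preceq\hat{\bD}_k$ and
\begin{equation}
(\bZ^t-\Zs)_{(k,\cdot)}=\bE_{(k,\cdot)}\Zs\bGam_k .\label{eq:rows}
\end{equation}
Since $\|\Zs\bGam_k\|_2\le1$, the first bound in \eqref{eq:step} follows.

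\emph{Operator update.} Put $\bF=(\bZ^t-\Zs)\Zs^T$, so that $\|\bF\|_2\le\delta$. With $\bV$ and $\bSig$ from \eqref{eq:alg}, let
\[
\bQ=\bW^t\Ws^T,\quad \bK=\bV\bSig\bV^T,\quad \bS=\bG+\diag(\bF).
\]
Then $\bQ$ is unitary, and $\bK\bQ=\bZ^t\bP^T\Ws^T=\bG+\bF$. The eigenvalues of $\bK$ are the singular values of $\bG+\bF$, so $\bK\succeq(\lambda-\delta)\Id$. Also $\bS\succeq(\lambda-\delta)\Id$, because $|\bF_{(k,k)}|\le\delta$.

Let $\bX=\bQ-\Id$. Then $\|\bX\|_F=\delta_t$ and $\bX\bX^T=2\Id-\bQ-\bQ^T$. As $\bK$ and $\bS$ are symmetric,
\begin{align*}
\tr\big[\bX^T(\bK\bQ-\bS)\big]
&=\tr\big[(\bK+\bS)(\Id-\bQ)\big]\\
&=\tfrac12\tr\big[(\bK+\bS)\bX\bX^T\big]\\
&\ge(\lambda-\delta)\,\delta_t^2 .
\end{align*}
The Cauchy--Schwarz inequality gives
\begin{equation}
(\lambda-\delta)\,\delta_t\le\|\bK\bQ-\bS\|_F=\|\bF-\diag(\bF)\|_F .\label{eq:polar}
\end{equation}
By \eqref{eq:rows}, row $k$ of $\bF-\diag(\bF)$ is $\bE_{(k,\cdot)}\bA_k\bD_k$. Summing the squared norms of these rows proves the second bound.
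\end{proof}

By Lemma~\ref{lem} and induction on $t$, the bounds \eqref{eq:main} hold for $\epsilon<\min\{\epsilon_0,\lambda\}$ once we show that $\delta_{t-1}\le\epsilon$ implies
\begin{equation}
\|\bA_k\bD_k\|_2\le q(\lambda-\epsilon)\qquad\forall k .\label{eq:goal}
\end{equation}
We use only the two mask inequalities. Since $\bGam_k\preceq\hat{\bD}_k$, replacing $\hat{\bD}_k$ by $\bGam_k$ cannot increase the norms in $(A_3)$. Since $\bGam_k\succeq\tilde{\bD}_k$, column $k$ of $\bG-\bA_k=\Zs(\Id-\bGam_k)\Zs^T$ vanishes, that is,
\begin{equation}
\bG-\bA_k=(\bG-\bA_k)\bD_k .\label{eq:key}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Here $\bG=\Id$ and $\epsilon<\epsilon_0<1=\lambda$. By \eqref{eq:key} and its transpose, $\bA_k$ commutes with $\bD_k$. Therefore
\[
\|\bA_k\bD_k\|_2=\|\bD_k\bA_k\bD_k\|_2=\|\bD_k\Zs\bGam_k\|_2^2\le q^2,
\]
and $q^2\le q(1-\epsilon)$ gives \eqref{eq:goal}.
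\end{proof}

This proves more than was claimed, namely $\delta_t\le q^2\delta_{t-1}/(1-\delta_{t-1})$. For comparison, the radius obtained for this case in \cite{rmn20} requires $\epsilon<(1-q)/5$. We now allow an arbitrary condition number.

\begin{theorem}\label{thm2}
Suppose that $(A_1)$--$(A_4)$ hold and $\epsilon\le(1-q)/(2\kappa^2)$. Then the iterates \eqref{eq:alg} satisfy \eqref{eq:main} for all $t\ge1$.
\end{theorem}

\begin{proof}
We have $\epsilon<\lambda$, so it suffices to verify \eqref{eq:goal}. Fix $k$, and write $\bD=\bD_k$, $\bB=\Zs\bGam_k$, $\bA=\bA_k=\bB\bB^T$, and $r=\|\bA\bD\|_2$. We may assume $r>0$. Take unit singular vectors $\bu,\bv$ with $\bA\bD\bu=r\bv$ and $\bD\bA\bv=r\bu$. The second equation gives $\bD\bu=\bu$, so $\bA\bu=r\bv$.

Put $a=\|\bB^T\bu\|_2^2$ and $b=\|\bB^T\bv\|_2^2$. Then $a=r\,\bu^T\bv\le r$ and $r^2=(\bu^T\bA\bv)^2\le ab$, whence
\[
a\le r\le b\le1 .
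\]
We bound $\bu^T\bG\bA\bv$ from both sides. By \eqref{eq:key},
\begin{align*}
\bu^T\bG\bA\bv&=\bu^T(\bG-\bA)\bD\bA\bv+(\bA\bu)^T\bA\bv\\
&=r\,(\bu^T\bG\bu-a+b)\ \ge\ \lambda r\,(1+b-r),
\end{align*}
because $\bu^T\bG\bu\ge\lambda$ and $b-a\ge b-r\ge\lambda(b-r)$. By $(A_3)$,
\[
\bu^T\bG\bA\bv=\bu^T(\bD\bG\bB)(\bB^T\bv)\le q\lambda^2\sqrt b .
\]
Since $2\sqrt b\le1+b\le(1+r)(1+b-r)$, these two bounds give
\[
r\le q\lambda\,(1+r)/2 .
\]
In particular $r\le q$. Substituting this on the right yields $r\le q\lambda(1+q)/2\le q(\lambda-\epsilon)$.
\end{proof}

The spectral constant of the journal version \cite{rmn20} is even easier to reach.

\begin{corollary}\label{cor}
Suppose that $(A_1)$--$(A_4)$ hold with $q$ redefined as $\kappa^4\max_k\|\bD_k\Zs\hat{\bD}_k\|_2$. Let $\epsilon\le\kappa^{-2}-\kappa^{-4}$ if $\kappa>1$, and $\epsilon\le1-q$ if $\kappa=1$. Then \eqref{eq:main} holds for all $t\ge1$.
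\end{corollary}

\begin{proof}
The case $\kappa=1$ is Theorem~\ref{thm1}. Otherwise $\epsilon<\lambda$, and $\|\bA_k\bD_k\|_2\le\|\bD_k\Zs\bGam_k\|_2\le q\lambda^2\le q(\lambda-\epsilon)$, which is \eqref{eq:goal}.
\end{proof}

\section{Examples}\label{sec3}

We give two examples in which the iterates can be computed exactly. In both, $\Ws=\Id$, and $\bW^0$ rotates the first two coordinates through a small angle $\phi_0\ne0$.

The first shows that $\hat{\bD}_k$ cannot be replaced by $\tilde{\bD}_k$ when some columns have fewer than $s$ nonzeros. Take $n=N=3$, $s=2$, and $\bP=\Zs=\Id$. Then $\bG=\Id$ and $\bD_k\Zs\tilde{\bD}_k=\mathbf{0}$ for all $k$, so the hypotheses of both theorems in \cite{rmn18} hold with $q=0$. However, every column of $\bW^0\bP$ has at most two nonzeros. Hence $\bZ^t=\bW^t=\bW^0$ for all $t\ge1$, and the iterates do not approach $\Ws$, however small $\phi_0$ is. The need to change the mask in this situation is noted in \cite{rmn20}, where the support of the current iterate is used.

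The second shows that the factor $q^2$ in the orthonormal case cannot be improved in general. Let $2\le s<n$, and let the columns of $\Zs$ be all $N=2^s\binom ns$ vectors with exactly $s$ nonzeros, each equal to $\pm\sqrt{n/(sN)}$. Put $\theta=(s-1)/(n-1)$. Summing over signs and supports gives $\bG=\Id$ and $\bA_k=\Id-\bD_k+\theta\bD_k$, so $q^2=\theta$. By \eqref{eq:rows}, $\bZ^t\Zs^T$ is the matrix $\bW^{t-1}$ with its off-diagonal entries multiplied by $\theta$. Its polar factor $\bW^t$ is again a rotation of the first two coordinates, through an angle $\phi_t$ with
\[
\tan\phi_t=\theta\tan\phi_{t-1}.
\]
Consequently $\delta_t/\delta_{t-1}\to q^2$.

\section{Conclusion}\label{sec4}

Local linear convergence of alternating minimization for unitary transform learning follows from one estimate for a single iteration, \eqref{eq:step}, and the support identity \eqref{eq:key}. This proves the theorems of \cite{rmn18}, with the necessary correction for sparser columns, and their counterparts in \cite{rmn20}. The rates hold exactly, and the radii are explicit. The argument starts from support recovery, so it does not explain the convergence from distant initializations observed in those papers.

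\end{document}
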